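# Scoring Rules for Questionnaires with Skip Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiplicative Quadratic Scoring Rule elicits honest answers when follow-up questions are drawn at random. Ordinary questionnaires use *skip logic*: the answers are multiple-choice, and each answer determines the next question. Such a questionnaire may have no strictly proper scoring rule. We ask how long an honest questionnaire must be to collect the same information. If the original has length $d$ and concerns independent binary events, the worst case is exactly $2d-2$ for yes/no questions and exactly $2d-1$ for questions with more options. For events with a fixed number $K\ge3$ of outcomes it is $\Theta(d^2)$. For dependent events it may be necessary to ask as many questions as the whole tree contains. When no event is asked about twice, we give a simple optimal rule, the *Second-Choice Scoring Rule*.

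## 1 Introduction

A respondent whose answers select later questions may lie in order to reach questions that pay better. Ling and Manek [1] introduced Joint Strictly Proper Scoring Rules (J-SPSRs) to prevent this. Their exact rules sample the follow-up question, and their general construction needs every follow-up to have positive probability. A similar full-support condition is necessary in decision markets [2].

We study questionnaires that use no randomness. Here a good choice of payments is not always enough, and the question-setter may have to ask more questions. We determine how many are needed in the worst case, for a questionnaire of length $d\ge 2$ with at most $m$ options per question.

| Events | $m=2$ | $m\ge3$ | Theorem |
|---|---|---|---|
| Independent, none asked about twice | $d$ | $2d-1$ | 1, 2 |
| Independent, binary | $2d-2$ | $2d-1$ | 2 |
| Independent, fixed $K\ge3$ outcomes | $\Theta(d^2)$ | $\Theta(d^2)$ | 3 |
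| Dependent, or $K$ unbounded | $2^d-1$ | $\frac{m^d-1}{m-1}$ | 4 |

The lower bounds allow the question-setter to replace and reorder the questions freely, and to use payments of any size.

### 1.1 Motivation

We ask Alice whether a bill will pass. After "yes" we ask her to predict an election, and after "no" a football match. She gives the bill probability $0.6$, regards the election as a toss-up, and is sure about the match.

With one point per correct answer, honesty earns $1.1$ in expectation and answering "no" earns $1.4$. Giving the first question more weight does not solve the problem, since a respondent close enough to $0.5$ will still lie.

Now pay only for the bill, as follows. If Alice's follow-up prediction is right, her answer on the bill stands. Otherwise it is replaced by a coin toss. If her follow-up is right with probability $r$, then "yes" earns $0.5+0.1r$ and "no" earns $0.5-0.1r$. An easy follow-up is now worth nothing after a lie.

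This repair uses the fact that we know which answer Alice ranked second. With three options we would have to ask, and we will show that an extra question cannot be avoided.

## 2 Problem Formulation

**Beliefs** There are finitely many events $e$, each with at most $K$ possible outcomes. The respondent has a belief $p_e$ about each outcome $a_e$, regards the events as independent, and maximizes expected payment. Dependent events can be modeled as one event with many outcomes.

**Questions** A question about $e$ is a menu of at most $m$ distinct *bets* $s_1,s_2,\dots$, which are real functions of $a_e$. The honest answer is the bet with the greatest expected value. These are the multiple-choice questions that can be scored truthfully in isolation [3]. Examples are "Which outcome is most likely?" and "Is the probability low, medium or high?".

**Transitions** A questionnaire $T$ is a finite rooted tree, known to the respondent. Each internal node $v$ carries a question about an event $e(v)$ and has one child per answer. The root has level 1. The *length* of $T$ is the largest number of questions on a path.

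The *cell* $B_v$ is the set of full-support beliefs $p=(p_e)$ for which each answer leading to $v$ is uniquely best. It is a product of open convex sets, one per event. We always remove answers with empty cells and skip questions with a single remaining answer. A belief is *generic* if it has full support and no two bets tie in any question under consideration.

**Payments** A scoring rule pays $S(\ell,a)$ at leaf $\ell$ once the outcomes $a$ are known. Write $F_\ell(p)=\mathbb E_{a\sim p}S(\ell,a)$ and $G=\max_\ell F_\ell$. The possible functions $F_\ell$ are exactly the *multi-affine* ones, that is, those affine in each $p_e$. The respondent learns nothing while answering, so a strategy amounts to choosing a leaf. The criterion of [1] therefore takes the following form.

**Definition 1. J-SPSR**
$S$ is a J-SPSR for $T$ if $F_\ell(p)>F_{\ell'}(p)$ for all distinct leaves $\ell,\ell'$ and all $p\in B_\ell$.

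**Definition 2. Honest length**
$T'$ *refines* $T$ if every leaf cell of $T'$ lies in a leaf cell of $T$. The *honest length* of $T$ is the least length of a refinement, also with at most $m$ options per question, that has a J-SPSR. Let $N(d,m,K)$ be the largest honest length of a questionnaire of length at most $d$.

We use two facts throughout.

First, multi-affine functions are harmonic, so they obey the *minimum principle*: one that is nonnegative on a connected open set is either positive there or identically zero. Hence it suffices to check Definition 1 at generic beliefs.

Second, a J-SPSR for a refinement $T'$ of $T$ satisfies, for every leaf $\ell$ of $T'$,

$$
\begin{gathered}
G=F_\ell \text{ on } \overline{B_\ell},\\
F_\ell>F_{\ell'} \text{ on } B_\ell \text{ whenever } \ell,\ell' \text{ lie in different leaves of } T.
\end{gathered}\tag{W}
$$

Our lower bounds use only (W). Fixing generic beliefs about some events, and skipping the questions about them, preserves both refinement and (W).

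## 3 The Second-Choice Scoring Rule

Call $T$ *read-once* if no path asks about the same event twice. Rescale the bets to take values in $(0,1)$.

At a node with event $e$, ask for the best bet $i$ and then for the best remaining bet $j$. Continue to child $i$. Let $V$ be the realized score of that child's questionnaire, defined recursively, with $V=\frac12$ at a leaf. The score at the node is

$$
S=\frac{1+V}{2}\,s_i(a_e)+\frac{1-V}{2}\,s_j(a_e). \tag{1}
$$

At level $d$ we omit the second question and use $S=s_i(a_e)$. The respondent receives the score at the root. In words, doing well on later questions raises the chance of being paid on one's first choice rather than one's second.

Multiplying by the future score is the idea behind the rule of [1], and multiplicative payments for independent questions appear in [4]. Here the multiplier is the margin over the runner-up, like the winner's surplus in a second-price auction.

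**Theorem 1**
*For a read-once questionnaire of length $d$, rule (1) is a J-SPSR for a refinement of length at most $2d-1$. If $m=2$, it is a J-SPSR for the questionnaire itself.*

*Proof.* The length bounds are immediate, since with two options the second choice is implied. All scores lie in $(0,1)$. We argue upward from the last questions, where the claim is clear.

Fix a generic belief, and number the bets at a node so that their expected values are $\mu_1>\mu_2>\cdots$. The score $V$ depends only on other events, so it is independent of $a_e$. With $\bar V=\mathbb EV\in(0,1)$,

$$
\mathbb E S=\frac{\mu_i+\mu_j}{2}+\bar V\,\frac{\mu_i-\mu_j}{2}.
$$

If $i=1$, this is strictly increasing in both $\mu_j$ and $\bar V$. By induction, it is uniquely maximized by $j=2$ and an honest continuation. That maximum exceeds $(\mu_1+\mu_2)/2$.

If $i\ne1$ and $j=1$, the second term is negative, so $\mathbb ES<(\mu_1+\mu_2)/2$. If $i,j\ne1$, then $\mathbb ES\le\mu_2$. □

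**Corollary 1**
*Suppose that at each node, $i$ and $j$ are computed from a more detailed report about that node's event. Suppose this report has its own strictly proper rule $S^0$ with values in $(0,1)$. If each node scores the average of $S^0$ and (1), honesty is uniquely optimal at generic beliefs.*

*Proof.* By the same induction, honesty maximizes both terms. A false report loses strictly in $S^0$. A true report with a false continuation loses strictly in (1). □

**Remark:** The report may be a full probability vector, as in [1]. Thus the deterministic transition "follow up on the most likely outcome" can be scored with no extra questions, and honesty is uniquely optimal away from ties.

## 4 Repeated Questions on Binary Events

A questionnaire may return to an event to sharpen an earlier answer. Then $V$ depends on $a_e$, and the proof above fails. For binary events we can still find the exact cost.

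**Theorem 2**
*For $d\ge2$, we have $N(d,2,2)=2d-2$, and $N(d,m,2)=2d-1$ for all $m\ge3$. For $m\geq 3$, the worst case is attained by a read-once questionnaire.*

We identify $p_e$ with a number in $[0,1]$, so that $B_v=\prod_f I_{v,f}$ is a product of intervals. The question at $v$ splits $I_{v,e(v)}$ at no more than $m-1$ interior *thresholds*. Conversely, any thresholds $\theta_1<\dots<\theta_{m-1}$ are realized by bets with expected values $\sum_{t<j}(p_e-\theta_t)$, for $j=1,\dots,m$.

### 4.1 Guard Questions

Our extra questions ask whether the previous answer was a close call. Later stakes will shrink to zero as the respondent approaches an earlier threshold.

**The refinement**
Choose $\varepsilon>0$ so that distinct numbers among $0$, $1$ and the thresholds of $T$ differ by more than $2\varepsilon$. Call a node *guarded* if its level is at most $d-1$ (when $m\ge3$) or at most $d-2$ (when $m=2$). The set $C_v$ of *cut points* of $v$ consists of its thresholds $\theta$, together with the points $\theta\pm\varepsilon$ if $v$ is guarded.

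After each guarded question, $T'$ asks one more question to locate the belief among the cut points of that node. The chosen interval contains at most two of them, and only one if $m=2$. So $T'$ has the length claimed in Theorem 2. Generic beliefs $p,q$ reach the same leaf of $T'$ exactly when no node $v$ on the path of $q$ has a cut point between $p_{e(v)}$ and $q_{e(v)}$.

**The scoring rule**
Let $v$ be an internal node of $T$, and let $I_{v,f}=(\alpha,\beta)$. An endpoint is *trivial* if it is 0 or 1. It is *guarded* if a guarded ancestor created it. Define $h_{v,f}$ to be zero outside $[\alpha,\beta]$ and to interpolate linearly between these values:

- 0 at each nontrivial endpoint, and 1 at each trivial endpoint;
- 1 at $\alpha+\varepsilon$ if $\alpha$ is guarded, and 1 at $\beta-\varepsilon$ if $\beta$ is guarded.

At most one endpoint is neither trivial nor guarded. Hence $h_{v,f}$ is positive on $(\alpha,\beta)$, and it is continuous on $[0,1]$.

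On $\overline{I_{v,e(v)}}$, let $g_v(x)$ be $\sum_{c\in C_v}(x-c)_+$ minus the affine function that agrees with this sum at both endpoints. Let $g_v=0$ elsewhere. For a small $\lambda>0$, put

$$
\Phi_v(p)=g_v(p_{e(v)})\prod_{f\ne e(v)}h_{v,f}(p_f),
\qquad
\Gamma=\sum_v\lambda^{\mathrm{level}(v)}\,\Phi_v .
$$

For generic $q$, a superscript $q$ denotes the multi-affine function that agrees with a given function near $q$. We have $\Phi_v^q=0$ unless $v$ is on the path of $q$. Inside $B_v$, the factors of $\Phi_v$ bend only at cut points of $v$ and its ancestors. So $\Gamma^q$ depends only on the leaf of $T'$ reached by $q$. At that leaf we pay $\Gamma^q(a)$, where each $a_e\in\{0,1\}$.

*Proof of the upper bounds.* A respondent with belief $p$ who answers as $q$ loses $L(p,q)=\Gamma(p)-\Gamma^q(p)$. This is zero if $p$ and $q$ reach the same leaf.

Otherwise, let $u$ be the first node on the path of $q$ where a cut point separates them. Let $e=e(u)$ and let $t$ be the level of $u$. We prove $L(p,q)>0$ by downward induction on $t$.

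Both beliefs lie in $B_u$. Ancestors of $u$ contribute nothing to the loss, because their pieces at $p$ and $q$ coincide. Nodes incomparable with $u$ vanish near both beliefs. Therefore

$$
L(p,q)=\lambda^t\,\delta\,H+R(p), \tag{2}
$$

where

$$
\delta=\sum_{\substack{c\in C_u\text{ between}\\ p_e\text{ and }q_e}}|p_e-c|>0,
\qquad
H=\prod_{f\ne e}h_{u,f}(p_f)>0,
$$

and $R=\sum_{v\text{ strictly below }u}\lambda^{\mathrm{level}(v)}(\Phi_v-\Phi_v^q)$. If $t=d$, then $R=0$ and we are done.

Suppose $t<d$. Obtain a generic $p'$ by moving $p_e$ toward $q_e$, just past the last separating cut point, so that $|p_e-p'_e|\le2\delta$. Then $p'$ and $q$ are not separated at $u$ or above. By induction, $R(p')=L(p',q)\ge0$.

We now compare $R(p)$ with $R(p')$. Constants below depend only on $T$ and $\varepsilon$. Let $v$ be strictly below $u$, let $f\ne e$, and let $\psi$ be the factor of $\Phi_v$ in the variable $p_f$. We claim that

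$$
|\psi(p_f)|,\ |\psi^q(p_f)|\le C_1\,h_{u,f}(p_f). \tag{3}
$$

Since $t<d$, every nontrivial endpoint of $I_{u,f}$ is guarded. If $p_f$ is farther than $\varepsilon$ from all such endpoints, then $h_{u,f}(p_f)=1$ and (3) is clear.

Otherwise $p_f$ is within $\varepsilon$ of one of them, say $p_f\in(\alpha,\alpha+\varepsilon)$. No ancestor separates $p$ from $q$, so $q_f$ lies in the same interval. On this interval $\psi$ is affine by the choice of $\varepsilon$, and $\psi(\alpha)=0$. Thus $\psi(p_f)=\psi^q(p_f)$ is a bounded multiple of $(p_f-\alpha)/\varepsilon=h_{u,f}(p_f)$. This proves (3).

The factors in the variable $p_e$ are Lipschitz. Multiplying the bounds (3) and summing over $v$ gives $|R(p)-R(p')|\le C_2\lambda^{t+1}\delta H$ for $\lambda\le1$. By (2),

$$
L(p,q)\ge\lambda^t\delta H\,(1-C_2\lambda),
$$

which is positive once $\lambda<1/C_2$. □

### 4.2 Necessity of the Extra Questions

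We show that each level of a suitable tree costs two questions. The following lemma describes a refinement that tries to spend only one.

**Lemma 1**
*Suppose the root of $T$ splits a probability $x$ into $m$ intervals $I_1<\dots<I_m$. Let $Z_1,\dots,Z_m$ be disjoint sets of other events. Let $T'$ be a refinement of length at most $n+1$. Suppose that, for each $j$, fixing generic beliefs outside $Z_j$ with $x\in I_j$ always leaves $T'$ with length at least $n$.*

*Then for each $j$, some leaf $\ell_j$ of $T'$ has a cell defined by only two conditions: $x\in I_j$, and the beliefs about $Z_j$ lie in an open box $D_j$.*

*Proof.* For every generic $x\in I_j$, some path consistent with $x$ asks $n$ questions about $Z_j$. Since $T'$ refines $T$, this path also asks about $x$. It therefore does so exactly once, and asks nothing else.

The root of $T'$ lies on these paths for every $j$, so it asks about $x$. Each of its answers must then confine $x$ to a single $I_j$. It has at most $m$ answers, so its intervals are exactly $I_1,\dots,I_m$. The paths above end at the required leaves. □

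*Proof of the lower bound for $m\ge3$.* Let $T_1$ be a single question. Let $T_d$ split a new probability $x$ into $m$ intervals, followed by copies of $T_{d-1}$ on disjoint sets of events $Z_1,\dots,Z_m$. This tree is read-once.

We show by induction that a refinement of $T_d$ satisfying (W) has length at least $2d-1$. The case $d=1$ is clear. For $d\ge2$, a shorter refinement satisfies the hypotheses of Lemma 1 with $n=2d-3$.

Fix generic beliefs about everything except $x$ and $Z_2$, choosing those about $Z_1$ in $D_1$ and those about $Z_3$ in $D_3$. Write $z$ for the beliefs about $Z_2$, and let $I_2=(\alpha,\beta)$. For all $z$,

$$
G(\alpha,z)=F_{\ell_1}(\alpha,z),\qquad G(\beta,z)=F_{\ell_3}(\beta,z).
$$

These two polynomials in $z$ agree with $F_{\ell_2}(\alpha,z)$ and $F_{\ell_2}(\beta,z)$ on the open box $D_2$, hence everywhere.

Now $G$ is convex in $x$, is at least $F_{\ell_2}$, and equals it at both ends of $I_2$. So $G=F_{\ell_2}$ for all $x\in I_2$ and all $z$. Thus $\ell_2$ is optimal at beliefs belonging to other leaves of $T_d$, contrary to (W). □

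*Proof of the lower bound for $m=2$.* We build trees $T_d$, each with a *spare leaf* reached after $d-1$ questions.

The tree $T_2$ asks one question. After "yes" it asks about a second event, and after "no" it stops at the spare leaf. For $d\ge3$, the tree $T_d$ asks whether a new probability $x$ exceeds $\frac12$. It continues with a copy of $T_{d-1}$ on events $Z_1$ after "no", and a copy on disjoint events $Z_2$ after "yes". At the spare leaf of the second copy, it asks whether $x>\frac34$. The spare leaf of the first copy remains spare.

Every refinement of $T_2$ has length at least 2. For $d\ge3$, suppose a refinement of $T_d$ satisfies (W) and has length less than $2d-2$. By induction, Lemma 1 applies with $n=2d-4$.

Fix generic beliefs about everything except $x$ and $Z_2$, choosing those about $Z_1$ in $D_1$. Again write $z$ for the beliefs about $Z_2$. Subtract $F_{\ell_1}$ from every $F_\ell$, so that $G(\frac12,z)=0$ for all $z$.

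The thresholds of the refinement cut the cube of beliefs $z$ into a finite grid of boxes. Let $J_\theta(z)$ be the jump of $\partial G/\partial x$ at $x=\theta$. For small $\eta$ it equals

$$
\frac{G(\theta+\eta,z)-2G(\theta,z)+G(\theta-\eta,z)}{\eta},
$$

so it is continuous in $z$ and multi-affine on each grid box.

By (W), $J_{3/4}(z)\ne0$ for generic $z$ leading to the question "$x>\frac34$?". Let $\theta$ be the least threshold above $\frac12$ with $J_\theta\not\equiv0$. Then $G$ is affine in $x$ on $[\frac12,\theta]$, where it equals $(x-\frac12)A(z)$ for some function $A$.

For a grid box $D$, consider the leaf that covers $z\in D$ with $x$ just above $\theta$. Its expected payment is

$$
(x-\tfrac12)A^D(z)+(x-\theta)J^D(z),
$$

where $A^D$ and $J^D$ are the multi-affine extensions of $A$ and $J_\theta$ from $D$. At $x=\frac12$ this cannot exceed $G=0$. Hence $J^D\ge0$ on the *whole* cube.

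By the minimum principle, each $J^D$ is identically zero or positive on the open cube. By continuity of $J_\theta$, adjacent boxes are of the same kind, so all boxes are. But $J_\theta=0$ on $D_2$, since the cell of $\ell_2$ spans all $x\in(\frac12,1)$. Thus $J_\theta\equiv0$, a contradiction. □

## 5 General Events

With three or more outcomes, the boundary drawn by a later question can end on the boundary drawn by an earlier question about the same event. Its effect on $G$ persists at that endpoint, where it also touches the other branch.

### 5.1 Walls

Fix generic beliefs about all events except $e$, and let $v$ be a node of $T$ that asks about $e$. The *wall* between answers $i$ and $j$ is the set of beliefs $p_e$ that lie in the cell of $v$ and at which bets $i$ and $j$ tie and beat all others. It is relatively open in the hyperplane $P$ where these two bets tie. The next lemma builds on the standard comparison of adjacent reports, as in [3, 5].

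**Lemma 2**
*Let $T'$ refine $T$ and satisfy (W). Suppose a segment is not contained in $P$ and has an interior point $r$ in the closure of the wall. Then no leaf of $T'$ is optimal at both ends of the segment.*

*Proof.* Choose an open neighborhood $U$ of $r$ so small that every closed leaf cell of $T'$ meeting $U$ contains $r$. Each point of the wall in $U$ lies in a closed leaf cell belonging to answer $i$, and in one belonging to answer $j$. There are finitely many such pairs. So some pair $\ell,\ell'$ shares a relatively open piece of $P$.

The affine function $F_\ell-F_{\ell'}$ vanishes on that piece and is nonzero by (W). Its zero set is therefore $P$. Both leaves are optimal at $r$.

If some leaf were optimal at both ends of the segment, the convex function $G$ would be affine on it. Both $F_\ell$ and $F_{\ell'}$ lie below $G$ and touch it at the interior point $r$, so both would equal $G$ along the segment. The segment would then lie in $P$. □

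### 5.2 A Fixed Number of Outcomes

**Theorem 3**
*For each $K\ge3$ there is a constant $C_K$ such that, for all $d,m\ge2$,*

$$
\frac{(d-1)(d-2)}2\le N(d,m,K)\le C_K\,d^2 .
$$

*Proof of the lower bound.* For $t=1,\dots,d-2$, take a three-outcome event $X_t$ and a binary event with probability $z_t$. Give the triangle of beliefs about $X_t$ affine coordinates $(x_t,y_t)$ in which $[-1,1]\times[0,1]$ lies in its interior. Let $n_t=m^{d-t-1}$.

The questionnaire $T$ asks whether $x_1>0$, whether $x_2>0$, and so on, and stops if every answer is "no". If the first "yes" comes at step $t$, it does the following instead of continuing:

1. It uses $d-t-1$ questions to find the $k\in\{1,\dots,n_t\}$ with $\frac{k-1}{n_t}<z_t<\frac k{n_t}$.
2. It asks whether $y_t>\frac{k-1}{n_t}$.

The length of $T$ is $d$. Let $T'$ be a refinement satisfying (W).

Choose numbers $w_{t,k}\in(\frac{k-1}{n_t},\frac k{n_t})$ that are generic as values of $z_t$, and such that $(0,w_{t,k})$ lies on no tie line for $X_t$ other than $x_t=0$. Choose $\eta>0$ so that the segments $[-\eta,0)\times\{w_{t,k}\}$ lie in the triangle and meet no tie line. For each tuple $\mathbf k=(k_t)$, define a generic belief $p^{\mathbf k}$ by

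$$
x_t=-\eta,\qquad y_t=z_t=w_{t,k_t}.
$$

Beliefs about any other events are held at fixed generic values.

Suppose $p^{\mathbf k}$ and $p^{\mathbf k'}$ reach the same leaf $\ell$ of $T'$, where $k_t<k'_t$ for some $t$. Fix all beliefs except the one about $X_t$ as in $p^{\mathbf k'}$. The cell of $\ell$ is a product, so its closure contains both $(0,w_{t,k_t})$ and $(0,w_{t,k'_t})$. Hence $\ell$ is optimal at both.

With the other beliefs so fixed, $x_t>0$ leads in $T$ to the question "$y_t>\theta$?", where $\theta=(k'_t-1)/n_t$. The closure of its wall contains $(0,\theta)$, which lies strictly between our two points. This contradicts Lemma 2.

So $T'$ has at least $\prod_t n_t=m^{(d-1)(d-2)/2}$ leaves, which gives the bound on its length. □

For the upper bound, observe that the cells of a finite hyperplane arrangement have a strictly proper scoring rule. Write each hyperplane as $\{h=0\}$ with $h$ affine. To the cell on which these functions have signs $\sigma_h$, assign the bet with expected value

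$$
\sum_h\sigma_h\,h(p_e). \tag{4}
$$

This sum is largest exactly when all the signs are correct. The search method of Dobkin and Lipton [6] finds such a cell quickly.

**Lemma 3**
*Given at most $n$ hyperplanes in $\mathbb R^k$, with $n\ge2$, there is a tree of $m$-option questions of length at most $(2^k-1)(1+\log_m n)$ whose leaf cells are exactly the cells of a finite arrangement containing them.*

Appendix A contains the proof.

*Proof of the upper bound.* For each event $e$, collect the tie hyperplanes of all questions about $e$ anywhere in $T$. There are at most $n=m^{d+2}$ of them, and they form at most $(n+1)^{K-1}$ cells. By (4), these cells are the answers to one large question $Q_e$, which determines the answer to every question about $e$.

On each path, replace the first question about $e$ by $Q_e$ and skip the later ones. The result is read-once and has length at most $d$, although its menus are too large.

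The first and second choices in $Q_e$ are determined by at most $(n+1)^{2(K-1)}$ tie hyperplanes. Lemma 3 finds these choices with $O_K(d)$ questions of $m$ options each. By (4), this block of questions has its own strictly proper rule, which we rescale into $(0,1)$. Corollary 1 then gives a J-SPSR for the whole refinement, which has at most $d$ blocks on each path. □

### 5.3 Dependent Events

Let $M=(m^d-1)/(m-1)$, the number of questions in a complete $m$-ary tree of length $d$.

**Theorem 4**
*If $K\ge mM$, then $N(d,m,K)=M$. The honest length is also $M$ for the complete tree in which each node asks for the most likely outcome of its own $m$-outcome event, if these events may be arbitrarily dependent. This holds even if the refinement may offer bets on all the events jointly.*

*Proof.* Asking every question in the tree and paying the sum of the chosen bets gives the upper bound.

For the first lower bound, take a complete tree and one event with outcomes $(v,j)$. Node $v$ asks which of $(v,1),\dots,(v,m)$ is most likely. For the second, regard the dependent events as one event.

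In both cases let $p^0$ be the uniform belief, at which all bets tie in every question. Let $\Delta_{v,j}$ be $p^0$ conditioned on bet $j$ at $v$ winning, minus $p^0$. Moving along $\Delta_{v,j}$ raises bet $j$ relative to the other bets at $v$. It changes no other difference between two bets of the same question.

List the nodes as $v_1,\dots,v_M$, each before its ancestors. For $\sigma\in\{1,\dots,m\}^M$ and small $\eta>0$, put

$$
p^\sigma_t=p^0+\sum_{s\le t}\eta^s\Delta_{v_s,\sigma_s}.
$$

Let $T'$ be a refinement satisfying (W), and let $\ell(\sigma)$ be a leaf that is optimal at $p^\sigma_M$. For any two leaves, $(F_\ell-F_{\ell'})(p^\sigma_M)$ is a polynomial in $\eta$. Its truncation at degree $t$ is $(F_\ell-F_{\ell'})(p^\sigma_t)$. For small $\eta$, the sign of each of these finitely many polynomials is that of its lowest nonzero coefficient. Hence $\ell(\sigma)$ is optimal at every $p^\sigma_t$.

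Suppose $\ell(\sigma)=\ell(\tau)$, where $\sigma$ and $\tau$ first differ at $t$. This leaf is optimal at $p_t^\sigma$ and $p_t^\tau$, where the unique best answers at $v_t$ are $\sigma_t$ and $\tau_t$ respectively.

At their midpoint $r$, these two answers tie and beat the rest. At every ancestor of $v_t$, all bets still tie. Adding arbitrarily small multiples of the directions that favor the path to $v_t$ therefore moves $r$ into the wall. This contradicts Lemma 2.

So $T'$ has at least $m^M$ leaves, and its length is at least $M$. □

## 6 Discussion

To our knowledge, the honest length of a questionnaire has not been studied before. Besides [1], three lines of work are close.

1. Echenique and Prasad [7] bound the number of adaptive binary choices needed to learn one belief vector to a given accuracy. Their fast algorithm limits the gain from lying to a tolerance $\tau$, with high probability. We require exact incentives for an arbitrary given questionnaire, and prove matching lower bounds.
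2. Pęski and Stewart [5] study which belief questions can follow a decision without distorting it. Their two stages concern the same state. Our results cover any number of stages and show how much independence between events can save.
3. Fadel and Segal [8] ask how much communication incentives add to a protocol, and exponential gaps are known [9, 10]. That cost comes from computing payments for an implementable rule among several agents, and it vanishes for one agent. Our cost arises with one respondent, because the given partition of beliefs must be refined before it can be elicited.

The results also have limits.

1. The lower bounds need determinism. In the spirit of [11], one can draw a node in advance, ask it at the end if it was missed, and pay only for it. This takes at most $d+1$ questions, but may ask about an event that the skip logic excluded. The rules in Theorems 1–3 ask about, and pay on, only events on the respondent's own path.
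2. We count questions and make no claim about the size of the incentives, which can shrink geometrically with depth.
3. Like the rule of [1], the Second-Choice Scoring Rule need not reward honesty after an earlier lie.

### 6.1 Future Work

Our constant $C_K$ is exponential in $K$, and we do not know the true dependence on $K$ between Theorems 3 and 4. We also do not know whether the bounds of Theorems 2 and 3 can be improved when a single question may offer bets on several independent events.

## 7 Conclusion

Adaptive multiple-choice questionnaires can be made strictly honest without random transitions. For independent binary events, the worst-case cost is just under twice the original length. A third outcome makes the cost quadratic, and dependence can remove the entire saving from skip logic. When events are independent and none is revisited, it is enough to ask for the respondent's second choice.

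## A Appendix: Proof of Lemma 3

*Proof.* We follow [6], checking that each step is a valid question and that the leaves form an arrangement. Every affine function of a belief is the expected value of a bet, so a question is a menu of at most $m$ affine functions.

We use induction on $k$, the case $k=0$ being trivial. Write a point as $(x,y)\in\mathbb R^{k-1}\times\mathbb R$. Each given hyperplane is either vertical or a graph $y=f_i(x)$.

In $\mathbb R^{k-1}$, take the projections of the vertical hyperplanes and the nonempty sets $\{f_i=f_j\}$ for $i\ne j$. These are at most $n^2$ hyperplanes. By induction, we locate $x$ in an arrangement $\mathcal A$ containing them, using at most $(2^{k-1}-1)(1+2\log_m n)$ questions.

On each cell of $\mathcal A$, the functions $f_i$ have a fixed strict order. Given $f_{i_1}<\dots<f_{i_b}$ with $b\le m-1$, the menu

$$
\sum_{t<j}\bigl(y-f_{i_t}(x)\bigr),\qquad j=1,\dots,b+1,
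$$

locates $y$ among them. An $m$-ary search therefore locates $y$ among all the $f_i(x)$ in at most $\lceil\log_m(n+1)\rceil\le1+\log_m n$ further questions. The total is at most $(2^k-1)(1+\log_m n)$.

The resulting leaves are exactly the cells cut out by the given hyperplanes together with the vertical hyperplanes over $\mathcal A$. Intersecting with the simplex of beliefs and removing empty cells preserves this property. □
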